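# ON THE COINCIDENCE OF IDEAL ARNOLDI AND IDEAL GMRES POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of nonsingular $n\times n$ matrices, with minimal polynomial of degree greater than $k$, whose $k$th ideal GMRES polynomial is a scalar multiple of their $k$th ideal Arnoldi polynomial. For complex matrices we show that this set has positive Lebesgue measure if and only if $n\ge k+2$ and $2k+1$ is a square. For real matrices it has positive measure if and only if $n\ge k+2$ and $k+1$ is a triangular number. When $n$ exceeds an explicit bound of order $k^{3/2}$, we also determine its real codimension. This is the distance from $2k+1$ to the squares greater than one in the complex case, and from $k+1$ to the triangular numbers greater than one in the real case.

**Key words.** ideal GMRES, ideal Arnoldi, Chebyshev polynomials of matrices, matrix 2-norm, multiple singular values

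**AMS subject classifications.** 41A50, 15A60, 65F10, 90C22

## 1. Introduction

The Chebyshev polynomial of a real interval solves two extremal problems. Suitably scaled, it is the smallest monic polynomial of its degree on the interval, and also the smallest one with value one at a given real point outside. For sets in the complex plane the two problems can have different solutions. Fischer and Freund [5] showed that this already happens for ellipses.

The corresponding problems for a matrix $A\in\mathbb F^{n\times n}$, where $\mathbb F=\mathbb R$ or $\mathbb C$, are due to Greenbaum and Trefethen [6]. Let $k\ge1$, let $\mathcal P_k$ be the space of polynomials over $\mathbb F$ of degree at most $k$, and let $\|\cdot\|$ be the matrix 2-norm. The problems are

$$\min\{\|q(A)\| : q\in z^k+\mathcal P_{k-1}\},\tag{1.1}$$

$$\min\{\|q(A)\| : q\in\mathcal P_k,\ q(0)=1\}.\tag{1.2}$$

Suppose that the degree $d(A)$ of the minimal polynomial exceeds $k$. Then (1.1) has exactly one solution, the $k$th *ideal Arnoldi polynomial*. If $A$ is also nonsingular, then (1.2) has exactly one solution, the $k$th *ideal GMRES polynomial*; see [6] and [7, Theorems 2.2 and 2.3]. By uniqueness, allowing complex coefficients for a real matrix changes neither polynomial. More on (1.1) can be found in [3, 12].

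Liesen and Tichý [7, Section 3] consider the guess that these two polynomials agree up to scaling, and refute it with a Jordan block. For the $n\times n$ block with eigenvalue $\lambda$ they show that (1.1) is solved by $(z-\lambda)^k$. By [11, Theorem 3.2], a multiple of this polynomial solves (1.2) precisely when $k<n/2$ and $|\lambda|$ is at least a certain threshold. Thus the guess is sometimes correct for a highly nonnormal matrix. By the alternation theorem it is correct for all Hermitian definite matrices. These examples are special, and they suggest the following question: *Can the two polynomials agree, up to scaling, for a matrix and all its small perturbations? More generally, how large is the set on which they agree?* We know of no earlier treatment of this question.

Let $\mathcal E=\mathcal E_{n,k}(\mathbb F)$ be the set of nonsingular $A\in\mathbb F^{n\times n}$ with $d(A)>k$ for which the solutions of (1.1) and (1.2) are proportional. We prove in Theorem 3.3 that $\mathcal E$ has interior points, or equivalently positive measure, if and only if $n\ge k+2$ and

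$$k=\tfrac12r(r+1)-1\in\{2,5,9,14,\dots\}\quad(\mathbb F=\mathbb R),$$

$$k=\tfrac12(r^2-1)\in\{4,12,24,40,\dots\}\quad(\mathbb F=\mathbb C),$$

for an integer $r$. For a real Gaussian matrix of order 10, for instance, the polynomials are proportional with positive probability at steps 2 and 5, and with probability zero at all other steps $k<10$. Theorem 4.3 gives the codimension of $\mathcal E$ for every $k$, provided that $n$ is large enough.

Our starting point is the known characterization of best approximations in the 2-norm [4, 13]. We combine it with the dimension counts for multiple eigenvalues used in eigenvalue optimization and semidefinite programming [1, 8, 10]. Statements about generic data do not directly cover the commuting matrices $I,A,\dots,A^k$, and the exception at $n=k+1$ shows that this structure matters. Our existence proof adapts an idea of Scheiderer [9] from the theory of sums of squares.

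## 2. Characterization of coincidence

All dimensions of sets of matrices are real dimensions. Let $\nu=\dim_{\mathbb R}\mathbb F$, let $\mathbb H_r$ be the space of Hermitian $r\times r$ matrices over $\mathbb F$, and put

$$\kappa\equiv\nu k+1,\qquad h(r)\equiv\dim\mathbb H_r=\begin{cases}r(r+1)/2,&\mathbb F=\mathbb R,\\ r^2,&\mathbb F=\mathbb C.\end{cases}$$

By the Tarski–Seidenberg theorem, $\mathcal E$ and the other sets whose dimensions we count are semialgebraic. We use two standard facts about such sets [2]. A semialgebraic set has positive measure if and only if it has interior points. If all nonempty fibers of a semialgebraic map have dimension $e$ (at least $e$), then the dimension of the image is that of the domain reduced by $e$ (by at least $e$).

Let $\mathcal P_k^+$ be the set of polynomials in $\mathcal P_k$ with a positive coefficient at $z^k$. It has dimension $\kappa$. We call $(A,p)\in\mathbb F^{n\times n}\times\mathcal P_k^+$ a *normalized pair* if $B\equiv p(A)$ has norm one. Its *multiplicity* is $r=\dim_{\mathbb F}\ker(I-B^*B)$. Let the columns of $W\in\mathbb F^{n\times r}$ be a basis of this kernel, and define

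$$M_j\equiv W^*B^*A^jW,\qquad \ell_H(q)\equiv\operatorname{tr}\big(HW^*B^*q(A)W\big)\quad(H\in\mathbb H_r,\ q\in\mathcal P_k).$$

The values of $\ell_H$ on the basis $1,z,\dots,z^{k-1},p$ give a real linear map

$$\Lambda:\mathbb H_r\to\mathbb F^k\times\mathbb R,\qquad \Lambda H\equiv\big(\operatorname{tr}HM_0,\dots,\operatorname{tr}HM_{k-1},\operatorname{tr}HW^*W\big).$$

Its domain has dimension $h(r)$ and its target has dimension $\kappa$. A change of $W$ only composes $\Lambda$ with a congruence of $\mathbb H_r$. For $\zeta\in\mathbb F$ with $p(\zeta)\ne0$, put

$$y_\zeta\equiv\frac{(1,\zeta,\dots,\zeta^{k-1},p(\zeta))}{p(\zeta)},\qquad y_\infty\equiv\lim_{|\zeta|\to\infty}y_\zeta=(0,\dots,0,1).$$

The first lemma specializes the characterization in [4, 13]. We include the short proof.

**Lemma 2.1.** *Let $d(A)>k$, and suppose that $\zeta\in\mathbb F$ is not an eigenvalue of $A$. Then $A-\zeta I\in\mathcal E$ if and only if there is a normalized pair $(A,p)$ with $p(\zeta)\ne0$ such that*

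$$\Lambda H_\infty=y_\infty,\qquad \Lambda H_\zeta=y_\zeta\tag{2.1}$$

*for some positive semidefinite $H_\infty,H_\zeta$. In this case $p=T/\|T(A)\|$, where $T$ is the $k$th ideal Arnoldi polynomial of $A$.*

*Proof.* Let $(A,p)$ be normalized, and let $\ell$ be a linear functional on $\mathcal P_k$ with $\ell(p)=1$. Then $p$ minimizes $\|q(A)\|$ subject to $\ell(q)=1$ if and only if $|\ell(q)|\le\|q(A)\|$ for all $q$. The dual of the 2-norm is the sum of the singular values. Hence, by the Hahn–Banach theorem, this inequality holds if and only if

$$\ell(q)=\sum_i\sigma_i\,v_i^*q(A)w_i$$

with unit vectors $v_i,w_i$ and positive numbers $\sigma_i$ of sum at most one. Now $\ell(p)=1$ forces $Bw_i=v_i$. So each $w_i$ lies in the range of $W$, and $\ell=\ell_H$, where $WHW^*=\sum_i\sigma_iw_iw_i^*$. Conversely, if $\ell=\ell_H$ with $H\succeq0$, the spectral decomposition of $WHW^*$ gives such a representation.

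Apply this to the coefficient of $z^k$ and to the value at $\zeta$, both scaled to equal one at $p$. After the substitution $z\mapsto z+\zeta$, the two minimization problems are scaled versions of (1.1) and (1.2) for $A-\zeta I$. Uniqueness of their solutions gives the assertions. ∎

Let $\mathcal M_r$ be the set of normalized pairs of multiplicity $r$ for which $p(A)$ has spectral radius less than one.

**Lemma 2.2.** *If $\mathcal M_r$ is nonempty, it is a manifold of dimension $\nu n^2+\kappa-h(r)$, and $(A,p)\mapsto p$ is a submersion on it.*

*Proof.* Fix $(A,p)\in\mathcal M_r$ and take $W$ orthonormal. For $B'$ near $B$, partition $I-B'^*B'$ according to the range of $W$ and its orthogonal complement. The second diagonal block is positive definite. Let $S(B')\in\mathbb H_r$ be its Schur complement. Near $(A,p)$, the set $\mathcal M_r$ is defined by $S(p'(A'))=0$. The derivative of $S$ at $B$ is

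$$E\mapsto-W^*(B^*E+E^*B)W.\tag{2.2}$$

It suffices to show that variations of $A$ alone make this derivative surjective. For $Y\in\mathbb H_n$, the curve $e^{tY}Ae^{-tY}$ gives $E=YB-BY$, and (2.2) becomes $2W^*(Y-B^*YB)W$. Since $B$ has spectral radius less than one, $Y\mapsto Y-B^*YB$ is a bijection of $\mathbb H_n$. ∎

The restriction on the spectral radius excludes only a small set.

**Lemma 2.3.** *There is a semialgebraic set $\mathcal R\subset\mathbb F^{n\times n}$ of codimension at least $n-1$ such that every normalized pair $(A,p)$ with $d(A)>k$ and $A\notin\mathcal R$ belongs to some $\mathcal M_r$.*

*Proof.* Let $\mathcal R$ consist of the matrices that commute with a complex orthogonal projector $P\ne0,I$. Suppose that the contraction $B$ has an eigenvalue $\beta$ of modulus one. Then $\ker(B-\beta I)=\ker(B^*-\bar\beta I)$, and this subspace of $\mathbb C^n$ is invariant under both $A$ and $A^*$. It is a proper subspace because $d(A)>k$. Hence $A\in\mathcal R$.

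The matrices commuting with some orthogonal projector of rank $s$ over $\mathbb F$ form a set of dimension at most

$$\nu\big(s(n-s)+s^2+(n-s)^2\big)=\nu n^2-\nu s(n-s).$$

It remains to treat real matrices for which $P$ cannot be chosen real. Then the symmetric matrix $\operatorname{Re}P$, which commutes with $A$, must be scalar. From $P^2=P$ it follows that a multiple of $\operatorname{Im}P$ is orthogonal and skew-symmetric. Thus $n=2s$. The orthogonal skew-symmetric matrices form a set of dimension $s(s-1)$, and each has a commutant of dimension $2s^2$. This case therefore has codimension at least $s^2+s\ge n$. ∎

We shall often change the inner product. For any $A$ and any $G\succ0$, write $A_G\equiv G^{1/2}AG^{-1/2}$ and, as before, $B=p(A)$. The pair $(A_G,p)$ is normalized with multiplicity $r$ if and only if $G-B^*GB$ is positive semidefinite with nullity $r$. If $W$ is a basis of its kernel, then $G^{1/2}W$ is an admissible basis for $(A_G,p)$, and the functionals of this pair are

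$$\ell_H(q)=\operatorname{tr}\big(HW^*B^*G\,q(A)W\big).\tag{2.3}$$

## 3. Coincidence on sets of positive measure

We begin with a sufficient condition for interior points.

**Lemma 3.1.** *Let $(A,p)\in\mathcal M_r$ and $d(A)>k$. Suppose that $\Lambda$ is bijective and $\Lambda^{-1}y_\infty\succ0$. If $\zeta\in\mathbb F$ is not an eigenvalue of $A$, $p(\zeta)\ne0$, and $\Lambda^{-1}y_\zeta\succ0$, then $A-\zeta I$ is an interior point of $\mathcal E$. These conditions on $\zeta$ hold whenever $|\zeta|$ is sufficiently large.*

*Proof.* Consider the derivative of $p'\mapsto S(p'(A))$ at $p\in\mathcal P_k^+$, and let $H\in\mathbb H_r$ be orthogonal to its range. By (2.2), $\operatorname{Re}\ell_H(q)=0$ for $q=p$ and for all $q\in\mathcal P_{k-1}$. Thus $\Lambda H=0$, so $H=0$ and the derivative is surjective.

By the implicit function theorem, each $A'$ near $A$ belongs to a pair $(A',p')\in\mathcal M_r$ near $(A,p)$. The basis $W$ can be chosen continuously on $\mathcal M_r$ near $(A,p)$. For the new pair, the equations (2.1) therefore still have positive definite solutions, and Lemma 2.1 gives $A'-\zeta I\in\mathcal E$. The last assertion follows from $y_\zeta\to y_\infty$. ∎

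Let $\mathcal T_k$ be the space of real-valued functions $\sum_{|j|\le k}c_jz^j$ on the unit circle, with $c_j\in\mathbb F$. It has dimension $\kappa$. Given $\varphi_1,\dots,\varphi_r\in\mathcal P_k$ and $H=[h_{ab}]\in\mathbb H_r$, put

$$\omega_H\equiv\sum_{a,b}h_{ab}\,\varphi_a\overline{\varphi_b}\in\mathcal T_k.$$

Scheiderer [9, Theorems 4.2 and 5.3] constructs binary forms with linearly independent pairwise products, and uses them to obtain extreme Gram matrices of the largest possible rank. We need the following trigonometric variant, in which one of the polynomials is prescribed.

**Lemma 3.2.** *If $h(r)=\kappa$, there exist $\varphi_1,\dots,\varphi_r\in\mathcal P_k$ with $\varphi_1=1$ such that $H\mapsto\omega_H$ is a bijection from $\mathbb H_r$ to $\mathcal T_k$.*

*Proof.* It suffices to achieve injectivity.

Let $\mathbb F=\mathbb R$. We use induction on $r$, starting with $r=1$, $k=0$. Suppose that $r-1$ suitable polynomials in $\mathcal P_{k-r}$ have been found. They are linearly independent; call their span $U$. Choose $\eta_1,\dots,\eta_{r-1}\in(0,1)$ so that no nonzero element of $U$ vanishes at all these points, and put

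$$f=(1-z)\prod_{i=1}^{r-1}(1-\eta_iz).$$

The new system consists of $1$ and the old polynomials multiplied by $f$. For this system, $\omega_H=0$ is an identity of Laurent polynomials

$$c+f(z)u(z)+f(1/z)u(1/z)+f(z)f(1/z)\,\omega(z)=0,$$

where $c=h_{11}$, the polynomial $u\in U$ encodes the rest of the first row of $H$, and $\omega$ is formed from the old system and the remaining block. Setting $z=1$ gives $c=0$. Setting $z=\eta_i$ gives $u(\eta_i)=0$, so $u=0$. Then $\omega=0$, and $H=0$ by induction.

Now let $\mathbb F=\mathbb C$, so that $r$ is odd and $k=(r^2-1)/2$. Call two subspaces $U\subset\mathcal P_e$ and $U'\subset\mathcal P_{e'}$ *admissible* if $1\in U$, $z^{e'}\in U'$, and the multiplication map $U\otimes U'\to\mathcal P_{e+e'}$ is injective. An example is $U=U'=\mathcal P_0$.

Given admissible subspaces, let $s=\dim_{\mathbb C}U'$. Choose $f$ of degree $s$, with nonzero roots, so that no nonzero element of $U'$ vanishes at all the roots. In a relation $u'+f\sum_a u_au_a'=0$ with $u_a\in U$ and $u',u_a'\in U'$, we must have $u'=0$. Hence replacing $(U,e)$ by $(fU+\mathbb C,\,e+s)$ preserves admissibility and raises the dimension of $U$ by one. In the same way, with $s=\dim_{\mathbb C}U$, we can replace $(U',e')$ by $(fU'+\mathbb Cz^{e'+s},\,e'+s)$ for a suitable $f$.

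If both dimensions equal $\rho$, apply these steps to $U,U',U',U$, in this order. Both dimensions become $\rho+2$, and both degrees increase by $2\rho+2$. Starting at $\rho=1$, we reach dimension $r$ with $e=e'=k$.

Consequently, the determinant of the $r^2$ products $\varphi_a\psi_b\in\mathcal P_{2k}$, where $\varphi_1=1$ and $\psi_1=z^k$, is a nonzero polynomial in the coefficients of the other $\varphi_a,\psi_b\in\mathcal P_k$. A nonzero polynomial in two complex vector variables $x,y$ cannot vanish on the whole set $y=\bar x$. We may therefore choose $\psi_b=z^k\overline{\varphi_b}$ on the unit circle, and then the products $\varphi_a\overline{\varphi_b}$ are linearly independent. ∎

**Theorem 3.3.** *For $1\le k<n$, the following are equivalent:*

1. *$\mathcal E_{n,k}(\mathbb F)$ has positive Lebesgue measure in $\mathbb F^{n\times n}$.*
2. *$\mathcal E_{n,k}(\mathbb F)$ has interior points in $\mathbb F^{n\times n}$.*
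3. *$n\ge k+2$, and $\kappa=h(r)$ for some integer $r$. That is, $n\ge k+2$, and $k+1$ is a triangular number if $\mathbb F=\mathbb R$, while $2k+1$ is a square if $\mathbb F=\mathbb C$.*

*Proof.* Assertions (1) and (2) are equivalent because $\mathcal E$ is semialgebraic.

(2) ⇒ (3). By Lemma 2.2, the matrices that occur in some $\mathcal M_r$ with $h(r)>\kappa$ form a null set. Choose an interior point $A$ of $\mathcal E$ outside this set and outside $\mathcal R$. Let $p$ be as in Lemma 2.1. Then $(A,p)\in\mathcal M_r$ with $h(r)\le\kappa$.

For all small $\zeta\in\mathbb F$ we have $A-\zeta I\in\mathcal E$, so $y_\zeta$ lies in the range of $\Lambda$. We claim that these vectors span $\mathbb F^k\times\mathbb R$ over $\mathbb R$. The real linear functionals on this space correspond to the polynomials $q\in\mathcal P_{k-1}+\mathbb Rp$, and the value of such a functional at $y_\zeta$ is $\operatorname{Re}(q(\zeta)/p(\zeta))$. If this vanishes on an open subset of $\mathbb F$, then $q/p$ is a constant with real part zero. The coefficients of $z^k$ show that the constant is real, so $q=0$. This proves the claim. Hence $\Lambda$ is surjective, and $h(r)=\kappa$.

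Suppose that $n=k+1$. By the Cayley–Hamilton theorem,

$$B^2-I=q(A)+i\gamma B$$

with $q\in\mathcal P_{k-1}+\mathbb Rp$ and $\gamma\in\mathbb R$, where $\gamma=0$ if $\mathbb F=\mathbb R$. Since $W^*B^*B=W^*$, we have

$$\operatorname{Re}\ell_H(q)=\operatorname{Re}\operatorname{tr}\big(HW^*(B-B^*-i\gamma I)W\big)=0\qquad\text{for all }H\in\mathbb H_r.$$

Surjectivity of $\Lambda$ gives $q=0$. Thus $(B-\beta_1I)(B-\beta_2I)=0$ with $\beta_1\beta_2=-1$. One of the two factors is nonsingular, since $B$ has spectral radius less than one. So $B$ is scalar, which contradicts $d(A)>k$.

(3) ⇒ (2). Here $k\ge2$. We construct a pair of order $n=k+2$ that satisfies the hypotheses of Lemma 3.1 and has $p(0)=0$. This suffices, because appending a zero diagonal block to the matrix preserves those hypotheses.

Identify $\mathbb F^{k+2}$ with $\mathcal P_{k+1}$, so that the inner product is given by integration against normalized arc length $dm$ on the unit circle. Let $N$ be multiplication by $z$ modulo $z^{k+2}$, a nilpotent Jordan block. For $t>0$ put $p=z+tz^k$ and

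$$\begin{aligned}A&=N-tN^k,&\omega_*&=1+t^{-1}(z^{k-1}+z^{1-k})&&\text{if }k\ge3,\\ A&=N-tN^2+2t^2N^3,&\omega_*&=1-\tfrac12t^{-2}(z^2+z^{-2})&&\text{if }k=2.\end{aligned}$$

In both cases $d(A)=k+2$ and

$$A^2=N^2-2tN^{k+1},\qquad A^j=N^j\ \ (j\ge3),\qquad p(A)=N.\tag{3.1}$$

Each $\omega\in\mathcal T_k$ defines a linear functional on the polynomials in $N$ by

$$L_\omega(N^j)=\int z^{j-1}\omega\,dm,\qquad0\le j\le k+1.$$

Put $\Gamma\omega\equiv(L_\omega(I),L_\omega(A),\dots,L_\omega(A^{k-1}),L_\omega(N))\in\mathbb F^k\times\mathbb R$.

We have $L_{\omega_*}(N)=1$. The only other nonzero value of $L_{\omega_*}$ on a power of $N$ is $L_{\omega_*}(N^k)=1/t$ if $k\ge3$, and $L_{\omega_*}(N^3)=-1/(2t^2)$ if $k=2$. With (3.1) this gives $\Gamma\omega_*=y_\infty$.

Moreover, $\Gamma$ is bijective. Indeed, if $\Gamma\omega=0$, then $L_\omega$ vanishes on $I,A,\dots,A^k$. Since $\omega$ is real-valued, $L_\omega(N^2)=\overline{L_\omega(I)}=0$. But $N^2=A^2+2tA^{k+1}$, so $L_\omega(A^{k+1})=0$ as well. Thus $L_\omega=0$. The Fourier coefficients of $\omega$ with indices $0,-1,\dots,-k$ then vanish, and $\omega=0$.

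Take $\varphi_1=1,\varphi_2,\dots,\varphi_r$ from Lemma 3.2. The map $\varphi\mapsto|\varphi|^2$ from $\mathcal P_k$ to $\mathcal T_k$ has the surjective derivative $\psi\mapsto\psi+\bar\psi$ at $\varphi=1$, and $\omega_*\to1$ as $t\to\infty$. For large $t$ we can therefore replace $\varphi_1$ by a polynomial arbitrarily close to $1$ that satisfies

$$|\varphi_1|^2=\omega_*-t^{-1}\sum_{a=2}^r|\varphi_a|^2.$$

Fix $t$ so large that $H\mapsto\omega_H$ remains bijective. Then $\omega_*=\omega_{H_*}$ for $H_*=\operatorname{diag}(1,t^{-1},\dots,t^{-1})\succ0$.

Let $W$ have the columns $\varphi_1,\dots,\varphi_r$. Since $N\varphi_a=z\varphi_a$ without truncation,

$$\operatorname{tr}\big(HW^*N^*q(A)W\big)=L_{\omega_H}(q(A)).\tag{3.2}$$

It remains to make the range of $W$ the whole maximal singular subspace. Let $P$ be the orthogonal projector onto its orthogonal complement, and for $\epsilon>0$ put

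$$G=I+\epsilon\sum_{j=0}^{k+1}(N^*)^jPN^j.$$

Then $G-N^*GN=(I-N^*N)+\epsilon P$. Here $I-N^*N$ is the orthogonal projector onto the span of $z^{k+1}$, which is orthogonal to every $\varphi_a$. So $G-N^*GN$ is positive semidefinite, and its kernel is the range of $W$. Hence $(A_G,p)\in\mathcal M_r$.

By (2.3) and (3.2), the map $\Lambda$ of this pair tends to the bijection $H\mapsto\Gamma\omega_H$ as $\epsilon\to0$. This bijection sends $H_*$ to $y_\infty$. For small $\epsilon$, therefore, $\Lambda$ is bijective and $\Lambda^{-1}y_\infty\succ0$. ∎

**Example 3.4.** The smallest case is $\mathbb F=\mathbb R$, $k=2$, $n=4$. Let $N$ have ones on the first subdiagonal, and take $p=z+3z^2$, $A=N-3N^2+18N^3$, and

$$G=\begin{bmatrix}3&-1&0&0\\-1&3&-1&0\\0&-1&2&0\\0&0&0&1\end{bmatrix},\qquad W=\begin{bmatrix}1&0\\0&1\\0&1\\0&0\end{bmatrix}.$$

Then $p(A)=N$ and $G-N^TGN=(e_2-e_3)(e_2-e_3)^T+e_4e_4^T$. Formula (2.3) gives the bijection

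$$\Lambda\begin{bmatrix}a&b\\b&c\end{bmatrix}=(-a+2b+c,\ \ 6a+10b,\ \ 3a-2b+3c).$$

The preimages of $y_\infty$ and $y_1=(\frac14,\frac14,1)$ are

$$\frac1{54}\begin{bmatrix}5&-3\\-3&11\end{bmatrix}\succ0\qquad\text{and}\qquad\frac1{24}\begin{bmatrix}1&0\\0&7\end{bmatrix}\succ0.$$

Thus $A_G-I$ has the second ideal Arnoldi polynomial $(z+1)(z+\frac43)$ and the second ideal GMRES polynomial $(1+z)(1+\frac34z)$. By Lemma 3.1, the two polynomials remain proportional under all sufficiently small real perturbations. By Theorem 3.3, almost every complex perturbation destroys this property.

## 4. The codimension of the coincidence set

When $h(r)<\kappa$, the system (2.1) is overdetermined, and we must show that its equations impose independent conditions on $A$. Call a pair in $\mathcal M_r$ *free* if the block Krylov matrix

$$[W,AW,\dots,A^{2k}W]\tag{4.1}$$

has full column rank. This implies $d(A)>2k$. Let $\mathcal F_r$ be the set of triples $(A,p,W)$ in which $(A,p)$ is free and $W$ is orthonormal. If nonempty, it is a manifold of dimension $\dim\mathcal M_r+\mu$, where $\mu$ is the dimension of the group of unitary $r\times r$ matrices over $\mathbb F$.

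**Lemma 4.1.** *The map $(A,p,W)\mapsto(p,M_0,\dots,M_{k-1})$ is a submersion from $\mathcal F_r$ to $\mathcal P_k^+\times(\mathbb F^{r\times r})^k$.*

*Proof.* By Lemma 2.2 it suffices to produce arbitrary variations $E_0,\dots,E_{k-1}$ of the $M_j$ while $p$ is fixed. The polynomials $1,z,\dots,z^{k-1},p,p^2$ are linearly independent in $\mathcal P_{2k}$. Since the pair is free, there is $X\in\mathbb F^{n\times r}$ with

$$X^*A^jW=E_j\ \ (0\le j<k),\qquad X^*BW=0,\qquad X^*B^2W=E_0^*.$$

The matrix $C=[BW,W]$ has full column rank. With $Z=[X,B^*X]$, the product

$$C^*Z=\begin{bmatrix}0&E_0\\E_0^*&0\end{bmatrix}$$

is Hermitian. Let $C^+$ be a left inverse of $C$. Then $Y=ZC^++(ZC^+)^*-(C^+)^*Z^*CC^+$ is Hermitian and satisfies $YC=Z$. Consequently,

$$YBW=X,\qquad(Y-B^*YB)W=0,\qquad W^*YW=0.$$

Let $G=I+tY$ with $t$ real and small. Then $G-B^*GB$ is positive semidefinite, its kernel is the range of $W$, and $G^{1/2}W$ is orthonormal. So $(A_G,p,G^{1/2}W)\in\mathcal F_r$. The matrices of this triple are $W^*B^*GA^jW=M_j+tE_j$. ∎

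**Lemma 4.2.** *If $n\ge(2k+1)(r+1)$, the matrices that belong to a nonfree pair in $\mathcal M_r$ form a set of codimension at least $\kappa$.*

*Proof.* First consider arbitrary $A\in\mathbb F^{n\times n}$ and $W\in\mathbb F^{n\times r}$ of rank $r$. The columns $x_1,x_2,\dots$ of (4.1) satisfy $x_{i+r}=Ax_i$. Suppose that $x_j$ is the first column that depends on its predecessors. Such $(A,W)$ are obtained by choosing independent vectors $x_1,\dots,x_{j-1}$, a vector $x_j$ in their span, and a matrix $A$ with prescribed values on $x_1,\dots,x_{j-r}$. They form a set of dimension at most

$$\nu n(j-1)+\nu(j-1)+\nu n(n-j+r)=\nu(n^2+nr)-\nu(n-j+1).$$

Since $j\le(2k+1)r$, we have $\nu(n-j+1)\ge2\kappa$. The rank of (4.1) depends only on $A$ and the range $\mathcal W$ of $W$. Hence the rank deficient pairs $(A,\mathcal W)$ form a set of dimension at most $\nu n^2+\nu r(n-r)-2\kappa$.

Now let $\mathcal N$ be the set in the lemma, and suppose that $A_G\in\mathcal N$, with polynomial $p$ and $B=p(A)$. The kernel $\mathcal W$ of $Q=G-B^*GB$ makes $(A,\mathcal W)$ rank deficient, and $G=\sum_{j\ge0}(B^*)^jQB^j$. Given $(A,\mathcal W)$, there are $\kappa$ parameters for $p$ and $h(n-r)$ for $Q$. The map $(A,G)\mapsto(A_G,G)$ is a semialgebraic bijection, so

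$$\dim\mathcal N+h(n)\le\nu n^2+\nu r(n-r)+h(n-r)-\kappa.$$

The assertion follows from $h(n)=h(r)+\nu r(n-r)+h(n-r)$. ∎

**Theorem 4.3.** *Let $k\ge1$, and let $r_k$ be the least positive integer with $h(r_k)\ge\kappa$. If $n\ge(2k+1)r_k$, then the real codimension of $\mathcal E_{n,k}(\mathbb F)$ in $\mathbb F^{n\times n}$ is*

$$\delta\equiv\min_{r\ge2}|h(r)-\kappa|.$$

*Proof.* Note that $r_k\ge2$. For $r\ge2$, let $\mathcal Y_r$ be the set of tuples $(A,p,W,H_\infty,H_0)$ with the following properties: $(A,p,W)\in\mathcal F_r$, $A$ is nonsingular, $p(0)\ne0$, and $H_\infty,H_0\in\mathbb H_r$ have trace one and solve (2.1) with $\zeta=0$.

Since $y_\infty\ne y_0$, the matrices $H_\infty$ and $H_0$ are distinct. Having trace one, they are linearly independent over $\mathbb F$. The $2\nu k=2(\kappa-1)$ real equations that prescribe $\operatorname{tr}H_\infty M_j$ and $\operatorname{tr}H_0M_j$ are therefore independent as equations for the $M_j$. By Lemma 4.1, $\mathcal Y_r$ is empty or a manifold of dimension

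$$\dim\mathcal F_r+2(h(r)-1)-2(\kappa-1)=\nu n^2+\mu+h(r)-\kappa.\tag{4.2}$$

*The codimension is at least $\delta$.* We have $\delta\le h(r_k)-h(r_k-1)\le2r_k-1\le n-1$, so by Lemma 2.3 we may discard $\mathcal R$. For every remaining $A\in\mathcal E$, the pair from Lemma 2.1 lies in some $\mathcal M_r$. Here $r\ge2$, because $y_\infty$ and $y_0$ are linearly independent.

If $r\ge r_k$, Lemma 2.2 confines $A$ to a set of codimension at least $h(r)-\kappa\ge\delta$. If $r<r_k$ and the pair is not free, Lemma 4.2 gives codimension at least $\kappa>\kappa-h(r)\ge\delta$. If $r<r_k$ and the pair is free, then $A$ lies in the projection of $\mathcal Y_r$. Unitary changes of the basis $W$ show that the fibers of this projection have dimension at least $\mu$. By (4.2), its image has codimension at least $\kappa-h(r)\ge\delta$.

*The codimension is at most $\delta$.* Choose $r$ with $2\le r\le r_k$ and $|h(r)-\kappa|=\delta$. Let $\mathcal Y_r^+$ be the open subset of $\mathcal Y_r$ on which $H_\infty,H_0\succ0$ and $\Lambda$ has the maximal rank $\min\{h(r),\kappa\}$. By Lemma 2.1, $\mathcal Y_r^+$ projects into $\mathcal E$, and $A$ determines $p$. For each choice of $W$, the matrices $H_\infty,H_0$ range over nonempty open subsets of translates of $\ker\Lambda$. The fibers thus have dimension $\mu+2\max\{h(r)-\kappa,0\}$. By (4.2) the image has dimension $\nu n^2-\delta$, provided that $\mathcal Y_r^+$ is nonempty.

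To find a point in it, put $i_a=(a-1)(2k+1)+1$ for $1\le a\le r$. Define a weighted shift by $A_0e_n=0$ and $A_0e_i=\alpha_ie_{i+1}$ for $i<n$, where $\alpha_i=1$ if $i_a\le i<i_a+k$ for some $a$, and $\alpha_i=\frac12$ otherwise. Then $A_0^k$ has norm one, and its maximal right singular subspace has the basis $W_0=[e_{i_1},\dots,e_{i_r}]$. Since $n\ge(2k+1)r$, we have $(A_0,z^k,W_0)\in\mathcal F_r$, with $M_0=\dots=M_{k-1}=0$. By Lemma 4.1, every sufficiently small tuple $(M_j)$ comes from some $(A,z^k,W)\in\mathcal F_r$ with $\|A\|<2$.

Fix distinct positive definite matrices $H_\infty,H_0$ of trace one. For $\zeta>2$, the equations

$$\operatorname{tr}H_\infty M_j=0,\qquad\operatorname{tr}H_0M_j=\zeta^{j-k},\qquad0\le j<k,\tag{4.3}$$

define an affine space of tuples that contains a point of size $O(1/\zeta)$. The map $\Lambda$ has maximal rank exactly when its restriction to the matrices of trace zero has maximal rank as a map into $\mathbb F^k$. Under (4.3), this restriction is an arbitrary real linear map with a prescribed nonzero value at $H_0-H_\infty$. So the maximal rank is attained in the affine space, and hence on a dense subset of it.

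For large $\zeta$ we thus obtain $(A,z^k,W)\in\mathcal F_r$ with $\|A\|<2$ for which (4.3) holds and $\Lambda$ has maximal rank. A shift of $A$ and $p$ changes neither $B$ nor the ranks of $\Lambda$ and (4.1). Therefore $(A-\zeta I,(z+\zeta)^k,W,H_\infty,H_0)\in\mathcal Y_r^+$. ∎

For $n\ge(2k+1)r_k$, the first codimensions are as follows.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\mathbb F=\mathbb R$ | 1 | 0 | 1 | 1 | 0 | 1 | 2 | 1 | 0 | 1 | 2 | 2 |
| $\mathbb F=\mathbb C$ | 1 | 1 | 2 | 0 | 2 | 3 | 1 | 1 | 3 | 4 | 2 | 0 |

## 5. Vertices of the unit ball

The results have a geometric interpretation. If $d(A)>k$, then $q\mapsto\|q(A)\|$ is a norm on $\mathcal P_k$, and (1.1) and (1.2) amount to maximizing two different linear functionals on its unit ball. The uniqueness theorems of [6, 7] say that neither maximum is attained along a segment. Coincidence means that both are attained at the same point, up to a unimodular factor, so the ball is not smooth there.

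The proof of Theorem 3.3 shows that, for almost every $A\in\mathcal E$, this point is a vertex: its supporting functionals span a real space of the largest possible dimension $\kappa$. A maximal singular value of multiplicity $r$ supplies at most $h(r)$ independent supporting functionals, so a vertex requires $h(r)\ge\kappa$. Keeping that multiplicity under perturbations of $A$ imposes $h(r)$ equations on the $\kappa$ parameters of $p$, which requires $h(r)\le\kappa$. Squares and triangular numbers appear because both requirements must hold. When $n=k+1$, the polynomials $q(A)$ with $q\in\mathcal P_k$ form an algebra, and its element $B^2-I$ supplies an additional direction along the sphere that removes the vertex.

We have not determined the codimension of $\mathcal E$ for $n<(2k+1)r_k$, beyond deciding when it is zero. Nor have we estimated the probability of coincidence for a random matrix in the cases where it is positive.

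## References

[1] F. Alizadeh, J.-P. A. Haeberly, and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Programming, 77 (1997), pp. 111–128.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] V. Faber, J. Liesen, and P. Tichý, *On Chebyshev polynomials of matrices*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2205–2221.

[4] V. Faber, J. Liesen, and P. Tichý, *Matrix best approximation in the spectral norm*, arXiv:2506.09687, 2025.

[5] B. Fischer and R. Freund, *Chebyshev polynomials are not always optimal*, J. Approx. Theory, 65 (1991), pp. 261–272.

[6] A. Greenbaum and L. N. Trefethen, *GMRES/CR and Arnoldi/Lanczos as matrix approximation problems*, SIAM J. Sci. Comput., 15 (1994), pp. 359–368.

[7] J. Liesen and P. Tichý, *On best approximations of polynomials in matrices in the matrix 2-norm*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 853–863.

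[8] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998), pp. 339–358.

[9] C. Scheiderer, *Extreme points of Gram spectrahedra of binary forms*, arXiv:1802.05513, 2018.

[10] A. Shapiro and M. K. H. Fan, *On eigenvalue optimization*, SIAM J. Optim., 5 (1995), pp. 552–569.

[11] P. Tichý, J. Liesen, and V. Faber, *On worst-case GMRES, ideal GMRES, and the polynomial numerical hull of a Jordan block*, Electron. Trans. Numer. Anal., 26 (2007), pp. 453–473.

[12] K.-C. Toh and L. N. Trefethen, *The Chebyshev polynomials of a matrix*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 400–419.

[13] K. Ziętak, *On approximation problems with zero-trace matrices*, Linear Algebra Appl., 247 (1996), pp. 169–183.
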